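# Optimal Average Rank of ER-$k$ Matchings in Random Markets Under Hereditary Constraints with Bounded Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much students gain when fairness is relaxed to envy-received up to $k$ peers (ER-$k$). We consider markets with complete, independent and uniformly random preferences and priorities, under a hereditary constraint fixed in advance. College capacities are bounded by a constant, and the numbers of students and colleges are at most a constant multiple of the number of students who can be matched. Suppose that $j$ students must remain unmatched. Our main result is that, for every $k\ge1$, the best average rank of a maximum-size ER-$k$ matching is $\Theta(1+j/k)$ with high probability. This order is attained by a matching that is also non-wasteful up to $k$ objections (NW-$k$). In particular, with $m$ single-seat colleges and $m+1$ students, allowing one envious peer per student lowers the average rank from about $m/\ln m$ to a constant. Under maximum quotas, the optimal order for fixed $k$ is attained by a polynomial-time Pareto improvement of deferred acceptance. Finally, in the market with $m+1$ students, envy-freeness up to $k$ peers (EF-$k$) needs $k=\Omega(m)$ to reach a constant average rank.

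## 1 Introduction

Fairness is a basic requirement in centralized admissions: no student should lose a seat to someone with lower priority. It can also be very costly. Consider $m$ single-seat colleges with uniformly random preferences and priorities. With $m$ students, the best stable matching gives the average student roughly her $(\ln m)$-th choice (Wilson, 1972; Pittel, 1989). With just one more student, every stable matching gives her roughly her $(m/\ln m)$-th choice or worse (Ashlagi et al., 2017).

Wakasugi et al. (2026) propose a controlled relaxation of fairness. A matching is ER-$k$ if each student is the target of justified envy from at most $k$ others. They prove that ER-$k$ is compatible with their relaxed efficiency notion NW-$k$ under every hereditary constraint, and their experiments suggest that small values of $k$ are already useful. Their theorem, however, does not say how good the resulting seats are. Under ordinary quotas, their cutoff and deferred acceptance algorithms always give a vacant seat to the highest-priority student who wants it. These algorithms therefore return a stable matching whatever the value of $k$.

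In this paper, we ask what the tolerance $k$ is worth to students: *how low can the average rank of an ER-$k$ matching be in a typical market?* We answer this question up to constant factors for uniformly random markets with bounded capacities, in which the numbers of students and colleges are at most proportional to the number of usable seats. Our contributions are the following.

First, we show that the optimal average rank of a maximum-size ER-$k$ matching is $\Theta(1+j/k)$ for every $k\ge1$, where $j$ is the number of students who cannot be placed. The size of the market does not appear in this expression. The first unit of tolerance thus removes both the logarithmic loss in balanced markets and the much larger loss caused by one extra student. The result holds under every hereditary constraint in the class above, and requiring NW-$k$ as well does not change the order.

Second, we give an algorithm that attains the bound. It runs in polynomial time once a largest feasible load vector is given. Under maximum quotas, one version of it leaves every student at least as well off as in any stable matching, and no ER-$k$ matching Pareto dominates its outcome. This version has average rank $O(1+j)$, which is optimal for fixed $k$.

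Third, we show that the direction in which envy is counted matters. EF-$k$ bounds the number of students whom each student envies. With $m$ single-seat colleges and $m+1$ students, it requires $k=\Omega(m)$ to deliver the constant average rank that ER-1 delivers. Table 1 compares the notions.

| Requirement | $m$ students | $m+1$ students |
|---|---|---|
| Fairness (ER-0) | $(1+o(1))\ln m$ | at least $(1-o(1))\,m/\ln m$ |
| EF-$k$, $k\ge 1$ | not studied here | at least $\frac13\ln(m/k)-2$ (Theorem 3) |
| ER-$k$, $k\ge 1$ | $\Theta(1)$ (Theorem 1) | $\Theta(1)$ (Theorem 1) |

*Table 1: Best average rank of a matching that fills $m$ single-seat colleges, with high probability. The first row is due to Pittel (1989) and Ashlagi et al. (2017).*

## 2 Related Work

Several papers bound justified envy agent by agent. Cho et al. (2024) introduce EF-$k$. Takeshima et al. (2025) and Wakasugi et al. (2026) independently introduce ER-$k$, and the latter generalize the cutoff stability theorem of Aziz et al. (2024). Glitzner and Manlove (2026) study the complexity of minimizing the largest number of blocking pairs per agent, and Hamdan (2026) measures a violation by the priority gap involved. Bertsimas and Gao (2025) show computationally that a small share of blocking pairs can improve other objectives substantially. To our knowledge, the average rank attainable under ER-$k$ has not been analyzed.

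A second line of work improves on deferred acceptance (DA) by overriding selected priorities. Our algorithm builds on it directly. We use improvement cycles as in Erdil and Ergin (2008) and Dur et al. (2019), and we set aside students who can no longer improve, as in Tang and Yu's (2014) form of Kesten's (2010) efficiency-adjusted DA. Our pointing rule is of the same kind as the just-below-cutoffs rule of Ortega and Arribillaga (2026). What we add is a cap on the number of priorities overridden at each college, together with its probabilistic analysis.

In random markets, Nikzad (2022) shows that a constant average rank is attainable when priorities are ignored. Closest to our results, Ortega, Zhao and Ziegler (2026) obtain sub-logarithmic bounds for Pareto-efficient improvements of DA. Neither result limits the envy that a student receives. Our counting lemma adapts the integral method of Knuth (1976) and Pittel (1989, 2019). We apply it simultaneously to all submarkets that the algorithm could reach.

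## 3 Preamble

### 3.1 Model

There is a set $S$ of $n$ students and a set $C$ of $m$ colleges. Each student has a strict preference order over colleges, each college has a strict priority order over students, and all pairs are mutually acceptable. A matching $Y$ assigns each student $s$ to at most one college $Y(s)$. We write $Y_c$ for the set of students assigned to $c$. A student *wants* $c$ if she strictly prefers $c$ to her assignment. In particular, an unmatched student wants every college.

Feasibility is given by a set $F\subseteq\mathbb Z_+^m$ of load vectors: $Y$ is *feasible* if $(|Y_c|)_{c\in C}\in F$. The set $F$ is *hereditary* if $0\in F$ and $\nu\in F$, $0\le\nu'\le\nu$ imply $\nu'\in F$. *Maximum quotas* are the special case in which $F$ consists of all vectors below a given vector.

Let $r$ be the largest size of a feasible matching. A feasible matching of size $r$ is *maximum*, and $j=n-r$ is the *shortage*. Let $\mathrm{rk}_s(c)$ be the position of $c$ in the list of $s$, with 1 the best. The *average rank* of a maximum matching is
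$$\mathrm{AR}(Y)=\frac1r\sum_{s\text{ matched}}\mathrm{rk}_s(Y(s)).$$
We compare only maximum matchings, since an average can otherwise be improved by turning students away.

### 3.2 Fundamental Properties

**Definition 1 (Envy, ER-$k$ and EF-$k$).** Student $s$ *envies* a matched student $s'$ if $s$ wants $Y(s')$ and has higher priority there than $s'$. A feasible matching is *ER-$k$* if every student is envied by at most $k$ students. It is *EF-$k$* if every student envies at most $k$ students. It is *fair* if nobody envies anybody.

**Definition 2 (Claims and NW-$k$).** Student $s$ *claims* $c$ if she wants $c$ and moving her alone to $c$ is feasible. Student $s'$ *objects* to this claim if $s'$ wants $c$, has higher priority there than $s$, and does not claim $c$. A feasible matching is *NW-$k$* if every claim has more than $k$ objections. It is *non-wasteful* if there are no claims, and *stable* if it is also fair.

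Under maximum quotas with at least as many students as seats, a maximum matching fills every seat. The maximum fair matchings are then exactly the stable matchings.

### 3.3 Random Markets

In a *random market*, $n$, $m$ and $F$ are fixed first, and all preference and priority orders are then drawn independently and uniformly.

**Definition 3 ($q$-Bounded Market).** For a positive integer $q$, a market is *$q$-bounded* if $F$ is hereditary, $\nu_c\le q$ for all $\nu\in F$ and $c\in C$, and $m,n\le qr$.

For example, the markets of Table 1 are 2-bounded. Regional caps, overlapping caps and budget constraints are all allowed, provided that Definition 3 holds.

Throughout, $q$ is fixed. The constants $\kappa_i$, and those hidden in asymptotic notation, depend only on $q$. *With high probability* (w.h.p.) means with probability $1-O(1/n)$. We may therefore assume that $n$, and hence $r$, is large.

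## 4 Average Rank Under Relaxed Fairness

### 4.1 Main Results

We now state our main theorem.

**Theorem 1.** *In a $q$-bounded random market, for every integer $k\ge1$, the following hold w.h.p.*

1. *There is a maximum matching that is ER-$k$ and NW-$k$ and has average rank $O(1+j/k)$.*
2. *Every maximum ER-$k$ matching has average rank $\Omega(1+j/k)$.*

Here $j$ and $k$ may grow with the market. Under maximum quotas and for fixed $k$, the gain can be realized without harming any student.

**Theorem 2.** *Consider maximum quotas with at least as many students as seats, and let $k\ge1$. A polynomial-time algorithm returns a non-wasteful ER-$k$ matching that every student weakly prefers to every stable matching, and that no ER-$k$ matching Pareto dominates. In a $q$-bounded random market, its average rank is $O(1+j)$ w.h.p.*

We prove the lower bound of Theorem 1 next. The upper bounds are proved in Sections 5 and 6.

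### 4.2 Lower Bound for ER-$k$

*Proof of Theorem 1(2).* Since average ranks are at least 1, we may assume $j\ge k$. Condition on the students' preferences and fix a maximum matching.

Consider a college with $b\le q$ students. All $j$ unmatched students want this college. Under ER-$k$, its $b$ students must therefore be among the best $b+k$ of these $b+j$ students. This has probability
$$\binom{b+k}{b}\Big/\binom{b+j}{b}=\prod_{i=1}^b\frac{k+i}{j+i}\le\Big(\frac{2qk}{j}\Big)^b .$$
Priorities are independent, so the matching is ER-$k$ with probability at most $(2qk/j)^r$.

A matching is determined by its set of matched students and their ranks. Hence the number of maximum matchings with average rank at most $\rho$ is at most $2^n\binom{\lfloor\rho r\rfloor}{r}\le(2^qe\rho)^r$. Take $\rho=j/(2^{q+2}eqk)$. The probability that one of these matchings is ER-$k$ is then at most $2^{-r}$. Thus, w.h.p., every maximum ER-$k$ matching has average rank at least $\max\{1,\rho\}$. ∎

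### 4.3 Comparison with EF-$k$

ER-1 allows one unmatched student to be passed over at every college, whereas EF-$k$ allows this at only $k$ colleges. The next theorem shows what this difference costs.

**Theorem 3.** *Consider a random market with $m$ single-seat colleges and $m+1$ students, and let $1\le k\le m$. W.h.p., every maximum EF-$k$ matching has average rank at least $\frac13\ln(m/k)-2$.*

*Proof.* Condition on the students' preferences and put $T=\lfloor(m/k)^{1/3}\rfloor$. Fix a student $z$. For each college $c$, let $\xi_c$ be the minimum of $T$ and all values $\mathrm{rk}_s(c)$ for students $s$ with higher priority than $z$ at $c$. The variables $\xi_c$ are independent and lie in $[1,T]$.

For $0\le i<T$, let $n_c(i)$ be the number of students other than $z$ who have $c$ among their first $i$ choices. Then $\Pr[\xi_c>i]=1/(1+n_c(i))$ and $\sum_c n_c(i)=mi$. By convexity,
$$\mathbb E\sum_c\xi_c\ \ge\ m\sum_{i=0}^{T-1}\frac1{1+i}\ \ge\ m\ln(T+1)\ \ge\ \frac m3\ln\frac mk .$$
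By Hoeffding's inequality, the sum falls more than $m$ below its mean with probability at most $\exp(-2m/T^2)\le\exp(-2m^{1/3})$. So w.h.p. this happens for no $z$.

Now let $z$ be the unmatched student of a maximum EF-$k$ matching. All but at most $k$ colleges admit a student with higher priority than $z$. The total rank is therefore at least $\sum_c\xi_c-kT$, and $kT\le m$. ∎

## 5 $k$-Capped Improvement Cycles Algorithm

### 5.1 Algorithm Description

The algorithm uses two inputs that are chosen independently of preferences and priorities.

- A vector $\nu\in F$ with $\sum_c\nu_c=r$. We call $\nu_c$ the number of *seats* of $c$.
- A set $R\subseteq S$ of *reserve* students, which is either empty or has size $j$. We write $I=S\setminus R$ and $j'=|I|-r$. Thus $j'=j$ if $R$ is empty, and $j'=0$ otherwise.

The reserve is needed only to obtain the factor $1/k$ for large $k$.

Each college with $\nu_c\ge1$ is either *open* or *closed*. The other colleges play no role before Stage 3. A student is *active* if she is assigned to an open college, and *inactive* otherwise. For an open college $c$, let $\sigma(c)$ be the highest-priority active student who wants $c$, if there is one.

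**Algorithm 1: $k$-Capped Improvement Cycles**

*Stage 1 (Initial matching).* Each college strikes from its list every student ranked below more than $k$ members of $R$. Run student-proposing DA on $I$ with these lists and quotas $\nu$. Colleges with a vacant seat are closed, and the others are open.

*Stage 2 (Improvement).* While some college is open, perform one of the following steps.

- If some open college $c$ has no $\sigma(c)$, or if more than $k$ students who want $c$ rank above $\sigma(c)$, close one such college.
- Otherwise, let each open college $c$ point to the open college $Y(\sigma(c))$. Choose a cycle, and move $\sigma(c)$ to $c$ for every college $c$ on it.

*Stage 3 (Completion).* While some college $c$ has fewer than $\nu_c$ students, move to $c$ the highest-priority student who wants it. Afterwards, while some claim on a college $c$ has at most $k$ objections, move to $c$ its highest-priority claimant.

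Stage 3 consists of the admissible moves of Wakasugi et al. (2026). In Stage 2, loads never change, every open college is full, and an inactive student stays inactive and never moves. After Stage 1, no student ever becomes worse off.

### 5.2 Properties of the Algorithm

A *state* is the matching and the set of closed colleges at the start of Stage 2 or after one of its steps.

**Lemma 1.** *In the initial state, no student of $I$ envies anybody. Moreover, in every state:*

1. *the matching is ER-$k$;*
2. *no active student envies anybody;*
3. *an active student who wants a closed college $c$ ranks below all students in $Y_c$, and below at least $k+1$ inactive students who want $c$.*

*Proof.* The initial matching is stable for the shortened lists (Gale and Shapley, 1962). A student of $I$ who outranks a student admitted to $c$ has not been struck by $c$, so by stability she does not want $c$. Hence only members of $R$ can envy, and at most $k$ of them outrank any admitted student. If a student of $I$ wants a college with a vacancy, she must have been struck by it. She then ranks below all of its students and below $k+1$ members of $R$. This proves all assertions for the initial state.

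Closing a college $c$ leaves the matching unchanged and shrinks the set of active students. Property 3 for $c$ follows from property 2 and the closing rule, because every student who wants $c$ and ranks above $\sigma(c)$ is inactive.

Executing a cycle can only shrink the set of students who want any given college. The student $\sigma(c)$ who enters $c$ is envied by at most $k$ students, all of them inactive. Inactive students do not move. Hence all three properties are preserved. ∎

**Proposition 1.** *Under hereditary constraints, Algorithm 1 returns a maximum matching that is ER-$k$ and NW-$k$. It runs in polynomial time, given $\nu$ and a membership oracle for $F$. Under maximum quotas with at least as many students as seats and $R=\emptyset$, it has the deterministic properties listed in Theorem 2.*

*Proof.* Each step of Stages 2 and 3 closes a college or improves some student without harming any. There are therefore at most $m+nm$ steps.

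In the first loop of Stage 3, a vacancy implies that some student is unmatched, so a student who wants $c$ exists. The student who moves is envied by nobody. This loop therefore preserves ER-$k$ and ends with a maximum matching. In the second loop, every student who wants $c$ and outranks its best claimant objects to every claim on $c$. There are at most $k$ such students, so ER-$k$ is again preserved. On termination the matching is NW-$k$.

Now consider maximum quotas and $R=\emptyset$. Stage 1 gives the student-optimal stable matching, which fills all seats, so Stage 3 does nothing. The outcome $Y$ is non-wasteful, and every student weakly prefers it to every stable matching.

Suppose that a feasible matching $Y'$ Pareto dominates $Y$. Then $Y'$ fills all seats with the same set of students. Let $c$ be the first college to be closed among those with $Y'_c\ne Y_c$, and take $s\in Y'_c\setminus Y_c$. The college $Y(s)$ also changes, so it was closed after $c$. Hence, just after $c$ was closed, $s$ was active and wanted $c$.

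By Lemma 1(3), $k+1$ inactive students who wanted $c$ outranked $s$ at that moment. Each of them was unmatched or assigned to a college closed before $c$, and so has the same assignment in $Y'$. They all envy $s$ in $Y'$, which is therefore not ER-$k$. ∎

### 5.3 Running Example

**Example 1.** Let $k=1$ and $R=\emptyset$, with three single-seat colleges and five students:
$$
\begin{aligned}
s_1&: c_3\succ c_2\succ c_1, &\qquad c_1&: s_1\succ s_4\succ s_2\succ s_5\succ s_3,\\
s_2,s_4,s_5&: c_1\succ c_2\succ c_3, & c_2&: s_2\succ s_4\succ s_1\succ s_3\succ s_5,\\
s_3&: c_2\succ c_3\succ c_1, & c_3&: s_3\succ s_4\succ s_5\succ s_1\succ s_2.
\end{aligned}
$$

**Step 1.** DA assigns $s_i$ to $c_i$ for $i=1,2,3$. The total rank is 7.

**Step 2.** We have $\sigma(c_3)=s_1$. Both $s_4$ and $s_5$ want $c_3$ and outrank her, so $c_3$ is closed and $s_3$ becomes inactive.

**Step 3.** We have $\sigma(c_1)=s_2$ and $\sigma(c_2)=s_1$. Among the students who want these colleges, only $s_4$ outranks them. Hence $s_1$ and $s_2$ exchange seats.

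**Final Matching.** No active student wants $c_1$ or $c_2$, so both are closed. The outcome $\{(s_1,c_2),(s_2,c_1),(s_3,c_3)\}$ has total rank 5. A further exchange between $s_1$ and $s_3$ would benefit both, but two students would then envy $s_1$.

## 6 Analysis in Random Markets

In this section the market is $q$-bounded and random, and $k\ge1$. We generate it from independent uniform variables $x_{sc},y_{sc}\in[0,1]$. Student $s$ prefers colleges with smaller $x_{sc}$, and college $c$ gives priority to students with smaller $y_{sc}$.

The *weight* of a student is $w_s=x_{s,Y(s)}$ if she is matched, and $w_s=1$ otherwise. Weights never increase after Stage 1. For a state, we use the following notation:

- $u=\sum_{c\text{ closed}}\nu_c$ is the number of *closed seats*;
- $W$ is the total weight of the $r-u$ active students;
- $D$ is the total weight of the inactive students.

For $1\le v\le n$, put $N_v=en/v$. Then $\sum_{i\le v}\binom ni\le N_v^v$, and $v\ln N_v$ increases from $\ln(en)$ to $n$.

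The argument has two main ingredients. Lemma 3 shows that few active students are much heavier than the average. Lemma 4 shows that many colleges can be closed only if $W$ is already small in terms of $D$. Together they imply that $D$ grows by only a constant factor beyond its natural starting scale.

### 6.1 A Counting Lemma

Fix disjoint sets $A,B\subseteq S$ with $|A|=b\ge1$, loads $b_c\in\{0,\dots,q\}$ with $\sum_cb_c=b$, and a measurable function $\eta:[0,n]\to[0,1]$. For an assignment $\mu:A\to C$ with these loads, put
$$w_s=x_{s,\mu(s)}\ \ (s\in A),\qquad W=\sum_{s\in A}w_s,\qquad w_s=\eta(W)\ \ (s\in B).$$
Call $\mu$ *protected* if there are no $s\in A\cup B$ and $s'\in A$ such that, for $c=\mu(s')$, both $x_{sc}<w_s$ and $y_{sc}<y_{s'c}$.

**Lemma 2.** *For each $\mu$, let $E_\mu$ be an event determined by $(w_s)_{s\in A}$ and the variables of colleges with $b_c=0$. Suppose that its probability given $(w_s)_{s\in A}$ is at most $\pi(W)$. Then the expected number of protected $\mu$ for which $E_\mu$ holds is at most*
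$$(4n)^{q+1}\int_0^n\frac{W^{b-1}\,\pi(W)}{(W+|B|\eta(W))^b}\,dW .$$

*Proof.* Fix $\mu$ and condition on $(w_s)_{s\in A}$. Variables of different colleges remain independent. Put $T=W+|B|\eta(W)\le n$, and let $W_c$ be the total weight of the students that $\mu$ assigns to $c$.

Suppose $b_c\ge1$. The largest value $y$ of $y_{s'c}$ over these students has density $b_cy^{b_c-1}$. Given $y$, each other student $s\in A\cup B$ violates protection at $c$ independently with probability $w_sy$. The probability of no violation at $c$ is therefore at most
$$\int_0^1b_cy^{b_c-1}e^{-y(T-W_c)}\,dy\ \le\ \min\Big\{1,\frac{b_c!}{(T-W_c)^{b_c}}\Big\}.$$

If $W_c\le T/2$, this is at most $4^{qW_c/T}\,b_c!/T^{b_c}$, because $1-z\ge4^{-z}$ on $[0,1/2]$. At most one college has $W_c>T/2$, and for it we use $1\le n^q\,b_c!/T^{b_c}$. Thus $\mu$ is protected and $E_\mu$ holds with conditional probability at most $(4n)^q\,\pi(W)\,T^{-b}\prod_cb_c!$.

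There are $b!/\prod_cb_c!$ assignments, and the density of $W$ is at most $W^{b-1}/(b-1)!$. Integrating and using $b\le n$ gives the bound. ∎

### 6.2 Few Students Are Heavy

**Lemma 3.** *There is a constant $\kappa_1$ such that w.h.p. the following holds for every $v\in\{1,\dots,n\}$ and every matching with loads at most $\nu$. Let $A\subseteq I$ be a set of matched students with $|A|\ge r/2$ and $|I\setminus A|\le3qv$. Let $B\subseteq S\setminus A$ have size $v$. If no student of $A\cup B$ envies a student of $A$, then*
$$\min_{s\in B}w_s\ \le\ \frac{\kappa_1\ln N_v}{n}\Big(1+\sum_{s\in A}w_s\Big).$$

*Proof.* Fix $v$, $A$, $B$ and the loads of $A$. Put $\eta(W)=\min\{1,\kappa_1(W+1)\ln N_v/n\}$. If the conclusion fails, then $\eta(W)<1$ and the restriction of the matching to $A$ is protected. We apply Lemma 2 with $E_\mu=\{\eta(W)<1\}$.

Put $\delta=\kappa_1v\ln N_v/n\ge1/n$. Where $\eta(W)<1$, the integrand is
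$$\frac{W^{b-1}}{((1+\delta)W+\delta)^b}\ \le\ n\,(1+\delta)^{-(b-1)} .$$
Since $v\ln N_v\le n$, concavity gives $\ln(1+\delta)\ge(v\ln N_v/n)\ln(1+\kappa_1)$. Also $b-1\ge n/(4q)$. Choose $\kappa_1$ so that $\ln(1+\kappa_1)=4q(8q+6)$. The failure probability for the fixed data is then at most $(4n)^{q+3}N_v^{-(8q+6)v}$.

It remains to count the data. The set $I\setminus A$ is a union of $3q$ sets of size at most $v$, so it can be chosen in at most $N_v^{3qv}$ ways. The loads are determined by the $r-|A|\le3qv$ seats not used by $A$, which gives at most $N_v^{3qv}$ choices. There are at most $N_v^v$ choices of $B$. In total there are at most $N_v^{7qv}$ choices.

As $N_v^v\ge n$, the failure probability for each $v$ is at most $(4n)^{q+3}n^{-(q+6)}=O(n^{-3})$. Summing over $v$ proves the lemma. ∎

### 6.3 Closed Colleges Certify Small Weights

Put
$$\beta=1-\frac1{2q+4},\qquad\kappa_2=4q(q+7).$$
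The next lemma is where $k\ge1$ is used. Specifying a closed college and its students takes $\nu_c+1$ choices, while Lemma 1(3) supplies at least $\nu_c+2$ witnesses. This surplus is what yields an exponent $\beta<1$.

**Lemma 4.** *Suppose that $R=\emptyset$ or $k\ge q+1$. There is a constant $\kappa_3$ such that w.h.p. every state with $\kappa_2(1+j')\le u\le r/2$ satisfies*
$$W+1\ \le\ \kappa_3\Big(1+\frac Dk\Big)N_u^{\beta}\ln N_u .$$

*Proof.* We associate a certificate with such a state and show that certificates with large $W$ are unlikely to exist.

**The certificate.** Let $K$ be the set of closed colleges and $t=|K|$, so that $u/q\le t\le u$. Let $A$ be the set of active students and $\mu$ their assignment. The loads of $\mu$ are $\nu_c$ outside $K$ and zero on $K$. By Lemma 1(2), $\mu$ is protected with $B=\emptyset$.

The set $U=I\setminus A$ has size $u+j'\le2u$. Put $d=\lceil D\rceil$. For $s\in U$, let $h_s$ be $w_s$ rounded up to a multiple of $d/|U|$. For $s\in R$, let $h_s=1$. Then $\sum_{s\notin A}h_s\le2d$. Given $U$ and $d$, there are at most $\binom{3|U|}{|U|}\le64^u$ possible vectors $h$.

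Define
$$p=\frac{N_u^{-\beta}}{128q},\qquad L=(q+2)\ln\frac1p,\qquad W_0=L\Big(1+\frac{2ed}{kp}\Big),\qquad z=\frac L{W_0}.$$
Then $W_0\ge1$, $z<1$ and $z\le kp/(2ed)$. Put $\alpha_c=\max\{k,\nu_c+2\}$. Every $c\in K$ satisfies at least one of the following:

- (i) no $s\in A$ has $x_{sc}<w_s$ and $y_{sc}<z$;
- (ii) at least $\alpha_c$ students $s\notin A$ have $x_{sc}\le h_s$ and $y_{sc}<z$.

Indeed, if (i) fails, Lemma 1(3) gives $|Y_c|+k+1$ students as in (ii). If $R=\emptyset$, then $|Y_c|=\nu_c$, and this number is at least $\alpha_c$ because $k\ge1$. If $k\ge q+1$, then already $k+1\ge\alpha_c$.

**Probability of a certificate.** Fix $K$, $A$, $d$ and $h$. Let $E_\mu$ be the event that $W\ge W_0$ and every $c\in K$ satisfies (i) or (ii). Condition on weights $(w_s)_{s\in A}$ with $W\ge W_0$. Then (i) has probability at most $e^{-zW}\le e^{-L}=p^{q+2}$, and (ii) has probability at most
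$$\frac{(2dz)^{\alpha_c}}{\alpha_c!}\le\Big(\frac{2edz}{\alpha_c}\Big)^{\alpha_c}\le p^{\alpha_c}.$$
Both bounds are at most $p^{\nu_c+2}$. Colleges are independent, so Lemma 2 applies with $\pi(W)=2^tp^{u+2t}$ for $W\ge W_0$ and $\pi(W)=0$ otherwise. Since $\int_1^ndW/W\le n$, the expected number of protected $\mu$ satisfying $E_\mu$ is at most $(4n)^{q+2}\,2^tp^{u+2t}$.

**Union bound.** Fix $t$ and $u$. There are at most $n$ choices of $d$ and at most $64^u$ choices of $h$. At most $n$ colleges have a seat, so there are at most $(en/t)^t\le(qN_u)^t$ choices of $K$. There are at most $N_u^{u+j'}$ choices of $U$.

We have $(2q)^t64^u\le(128q)^u$. Moreover, $u+2t\le(q+2)t$ gives $\beta(u+2t)\ge u+3t/2$. The total probability is therefore at most
$$(4n)^{q+3}\,N_u^{\,u+t+j'-\beta(u+2t)}\ \le\ (4n)^{q+3}\,N_u^{\,j'-t/2}\ \le\ (4n)^{q+3}\,N_u^{-u/(4q)},$$
where the last step uses $t\ge u/q$ and $j'\le u/(4q)$. Since $u\ge\kappa_2$, we have $N_u^{u/(4q)}\ge N_{\kappa_2}^{q+7}$, so the bound is $O(n^{-4})$.

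Summing over $t$ and $u$, we conclude that w.h.p. all the states in question have $W<W_0$. As $d/k\le1+D/k$, this is the required inequality. ∎

### 6.4 The Initial State

If $R=\emptyset$, no college is closed in the initial state. We next show that a reserve causes only a few closures when $k$ is large.

**Lemma 5.** *There are constants $k_0\ge q+1$ and $\kappa_4$ such that, if $|R|=j$ and $k\ge k_0$, then w.h.p. the initial state has $u\le\kappa_4(1+j/k)$.*

*Proof.* Let $B$ be the set of unmatched students of $I$, let $v=|B|$, and let $t$ be the number of closed colleges. Since $|I|=r$, there are exactly $v$ vacant seats. Hence $u/q\le t\le v\le u$.

Suppose first that $u>r/2$, so that $t,v\ge n/(2q^2)$. Every closed college has struck every member of $B$, so none of its $k$ highest-priority students belongs to $B$. For fixed sets of students and colleges, this has probability at most $(1-v/n)^{kt}\le\exp(-kn/(4q^4))$. There are at most $4^n$ pairs of sets. For $k\ge10q^4$, this case therefore has probability at most $e^{-n}$.

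If $u<\kappa_2$, there is nothing to prove. So suppose that $\kappa_2\le u\le r/2$. Apply Lemma 3 to $B$ and the set $A$ of active students. Its hypotheses hold because $|I\setminus A|=u\le qv$ and no student of $I$ envies anybody. Members of $B$ have weight 1, so
$$n\le\kappa_1(W+1)\ln N_v\le q\kappa_1(W+1)\ln N_u .$$
Now use Lemma 4, the bound $D\le j+u$, and the fact that $N^\beta\ln^2N=O(N)$ for $N\ge e$. We obtain $n\le\kappa\,(1+(j+u)/k)\,n/u$ for a constant $\kappa$ that depends only on $q$. Equivalently,
$$u\le\kappa\Big(1+\frac jk\Big)+\frac{\kappa u}{k}.$$
For $k\ge2\kappa$, this gives $u\le2\kappa(1+j/k)$. ∎

### 6.5 Bounding the Total Weight

**Proposition 2.** *Put $g=1+j$ if $R=\emptyset$, and $g=1+j/k$ if $|R|=j$ and $k\ge k_0$. In both cases, w.h.p., the students matched by Algorithm 1 have total weight $O(g)$.*

*Proof.* Assume the conclusions of Lemmas 3 and 4 and, in the second case, of Lemma 5. Let $u_0=\lceil g\max\{\kappa_2,\kappa_4\}\rceil$. The initial state has $u\le u_0$, and $u_0$ is at least each of $q$, $\kappa_2(1+j')$ and $1+|R|/k$.

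At most $u_0$ seats are vacant after Stage 1, and matched students stay matched. So at most $u_0$ members of $R$ are matched in the outcome. Since weights never increase, it suffices to find one state in which $I$ has total weight $O(u_0)$. If $u_0>r/8$, this is immediate from $n\le qr$. Assume therefore that $u_0\le r/8$.

**Checkpoints.** Put $u_i=2^iu_0$, and let $\ell$ be the largest index with $u_\ell\le r/8$. For $0\le i\le\ell$, *checkpoint $i$* is the first state with $u\ge u_i$. It exists because all colleges are eventually closed. They are closed one at a time, so at this state
$$u_i\le u\le u_i+q\le2u_i\le r/4 .$$
Write $n_i=N_{u_i}$, and define
$$M_0=5u_0,\qquad M_{i+1}=M_i\big(1+10e\kappa_1\kappa_3\,n_i^{\beta-1}\ln^2n_i\big).$$
We claim that at checkpoint $i$, every set of at most $5u_i$ students of $I$ has total weight at most $M_i$. For $i=0$ this holds because weights are at most 1.

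**Induction step.** Suppose the claim holds at checkpoint $i$. The set $I$ contains $u+j'\le3u_i$ inactive students, so $D\le|R|+M_i$ and hence $1+D/k\le2M_i$. Lemma 4 gives
$$W+1\le2\kappa_3M_i\,n_i^\beta\ln n_i.\tag{1}$$

Put $\theta=\kappa_1(W+1)\ln n_i/n$. Fewer than $u$ active students have weight above $\theta$. Otherwise, let $B$ consist of $u$ of them and let $A$ be the remaining active students. Then $|A|=r-2u\ge r/2$ and $|I\setminus A|=2u+j'\le3u$. By Lemma 1(2), this contradicts Lemma 3 with $v=u$.

Thus at most $5u_i$ students of $I$ have weight above $\theta$. In any set of at most $10u_i$ students of $I$, the $5u_i$ heaviest have total weight at most $M_i$, and each of the others has weight at most $\theta$. By (1), the set has total weight at most
$$M_i+5u_i\theta=M_i+\frac{5e\kappa_1(W+1)\ln n_i}{n_i}\le M_{i+1}.$$
Weights never increase, so for $i<\ell$ the claim holds at checkpoint $i+1$.

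**Conclusion.** The numbers $n_i$ are at least $e$ and halve at each step. Since $\beta<1$, it follows that $\sum_in_i^{\beta-1}\ln^2n_i=O(1)$, and therefore $M_\ell=O(u_0)$. Finally, $u_\ell>r/16$ gives $n_\ell\le16eq$. By (1), $W=O(M_\ell)$ at checkpoint $\ell$. At that state, $I$ has total weight at most $M_\ell+W=O(u_0)$. ∎

### 6.6 Proofs of the Upper Bounds

*Proof of Theorem 1(1) and Theorem 2.* We first convert weights into ranks. Let $Z_s$ be the largest $i$ for which the $i$-th smallest of the values $(x_{sc})_{c\in C}$ is at most $i/(6m)$, with $Z_s=0$ if there is no such $i$. For each $i$, this condition has probability at most
$$\binom mi\Big(\frac i{6m}\Big)^i\le2^{-i}.$$
Hence $\mathbb EZ_s\le2$ and $\mathbb EZ_s^2\le6$. The variables $Z_s$ are independent, so $\sum_sZ_s\le3n$ w.h.p. by Chebyshev's inequality.

By the definition of $Z_s$, we have $\mathrm{rk}_s(c)\le6m\,x_{sc}+Z_s$ for all $s$ and $c$. Proposition 2 and $m,n\le qr$ now show that w.h.p. the outcome $Y$ of Algorithm 1 satisfies
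$$\mathrm{AR}(Y)\le\frac{6m\cdot O(g)+3n}{r}=O(g).$$

With $R=\emptyset$, this bound and Proposition 1 give Theorem 2. For Theorem 1(1), take $R$ to be any fixed set of $j$ students if $k\ge k_0$. Otherwise take $R=\emptyset$, in which case $g=1+j\le k_0(1+j/k)$. In both cases the average rank is $O(1+j/k)$, and Proposition 1 supplies the remaining properties. ∎

## 7 Conclusion

We have determined the order of the best average rank under ER-$k$ in bounded, uniformly random markets with hereditary constraints. For every $k\ge1$ it is $\Theta(1+j/k)$. It thus depends on the shortage and the tolerance, but not otherwise on the size of the market. In the single-seat market with one extra student, neither fairness nor EF-$k$ with sublinear $k$ reaches a constant average rank, while ER-1 does.

Several questions remain open. First, our constants are large, and we do not know the limiting optimal average rank even for ER-1 in a balanced single-seat market. Second, our bound for Pareto improvements of DA is $O(1+j)$, and it is natural to ask whether they also achieve $O(1+j/k)$ when $k$ grows. Third, we do not know whether a balanced random market has a fully Pareto-efficient ER-1 matching with high probability. Finally, our analysis takes reported preferences as given, and it does not cover correlated preferences or capacities that grow with the market.
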